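# The Gap to Full Cooperation in the Gaussian Two-Way Relay Channel with a Relay Close to One User

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the full-duplex Gaussian two-way relay channel with direct links, with the relay on the line between the users at a small distance $d$ from one of them. That user and the relay then nearly form a two-antenna terminal, but coherent transmission in one direction conflicts with joint reception in the other. For fixed power and path loss exponent $\gamma$, we determine the cost of this conflict up to constant factors. The sum capacity falls short of the two-antenna sum rate by $\Theta(d^{2\gamma/3})$, whereas the cut-set bound falls short by only $O(d^{\gamma})$. If the near user's input depends only on its message, the shortfall is $\Theta(d^{\gamma/2})$, and the combined decode-forward and layered noisy network coding scheme of Zhong and Vu attains this order. The better order is attained by letting the near user compress for its own relay. The converse holds for all adaptive codes. We also find, up to constant factors, the trade-off between the two rates near the two-antenna corner.

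## I. Introduction

Cover and El Gamal [1] introduce decode-forward (DF), compress-forward (CF) and the cut-set bound for the relay channel. In the Gaussian channel, DF approaches the two-antenna capacity as the relay moves to the source, and CF approaches it as the relay moves to the destination [2]. Wu, Barnes and Özgür [3] prove that no relay-to-destination link of finite rate achieves full receiver cooperation, and Bai, Wu and Özgür [4] recover this result by optimal transport. El Gamal, Gohari and Nair [5] show that the cut-set bound is loose for every Gaussian relay channel with nonzero gains. The destination does not transmit in these works. Gohari and Kramer [6] develop dependence balance bounds for general networks.

For the two-way relay channel (TWRC), Rankov and Wittneben [7] combine DF and CF and observe that the sum rate meets the cut-set bound as the relay approaches a user. Zhong and Vu [8] combine the DF schemes of [7] and [9] with layered noisy network coding (LNNC) [10]. In their numerical results, the combination improves the sum rate over its components when the relay is close to a user. The users in all these schemes encode without looking at their received signals. Constant-gap results such as [11] are too coarse to show what is optimal in this regime.

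In this paper, we ask how much a nearby relay must lose by serving both directions at once. To beamform toward the far user, it should send the same signal as the near user. To pass on what it hears from the far user, it must send something different. We show that the resulting sum-rate loss has order $d^{2\gamma/3}$, and order $d^{\gamma/2}$ if the near user does not adapt. Thus the scheme of [8] is order-optimal among non-adaptive codes, but neither it nor the cut-set bound has the order of the capacity. These results follow from a new scheme and a new outer bound. Their constants depend on the power and the other gains, and we do not match them.

## II. Channel Models

### A. Gaussian two-way relay channel

We use the model of [8], writing $G=g_{1r}$ and $H=g_{r1}$ for the gains between user 1 and the relay:

$$
\begin{aligned}
Y_1&=g_{12}X_2+GX_r+Z_1,\\
Y_2&=g_{21}X_1+g_{2r}X_r+Z_2,\\
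Y_r&=HX_1+g_{r2}X_2+Z_r .
\end{aligned}\tag{1}
$$

All gains are positive, and the noises are independent $\mathcal N(0,1)$. Each input satisfies $\frac1n\sum_i \mathbb E X_i^2\le P$. Logarithms are natural, and $C(x)=\frac12\log(1+x)$.

User $k$ has an independent uniform message $M_k\in[1:e^{nR_k}]$ and sends $X_{k,i}=f_{k,i}(M_k,Y_k^{i-1})$. The relay sends $X_{r,i}=f_{r,i}(Y_r^{i-1})$. Each user decodes the other's message from its own message and output. Let $\mathcal C$ be the capacity region under vanishing average error probability.

A user is *restricted* if its input depends only on its message. Let $\mathcal C^{\rm res}$ be the capacity region when user 1 is restricted. All results on $\mathcal C^{\rm res}$ hold whether or not user 2 is also restricted.

### B. Full-cooperation rates

Define

$$
s=g_{12}^2P,\qquad s_r=g_{r2}^2P,\qquad S_1=(g_{21}+g_{2r})^2P,\qquad S_2=s+s_r .
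$$

If user 1 and the relay were one terminal, the capacity region would be the rectangle with corner

$$
R_1^*=C(S_1),\qquad R_2^*=C(S_2).
$$

The *sum-rate gap* is

$$
\Delta_\Sigma=R_1^*+R_2^*-\max_{(R_1,R_2)\in\mathcal C}(R_1+R_2).
$$

The *trade-off function* is

$$
\Delta(\delta)=R_2^*-\max\{R_2:(R_1^*-\delta,R_2)\in\mathcal C\}.
$$

Define $\Delta_\Sigma^{\rm res}$ and $\Delta^{\rm res}(\delta)$ in the same way from $\mathcal C^{\rm res}$.

## III. Achievable Rates

In this section, user 1 and the relay spend most of their power on a coherent DF codeword for user 2. Each spends a small power $v$ on a codeword for the other. On part of each block, the relay compresses what it hears from user 2, and user 1 decodes. On the rest, user 1 compresses, and the relay decodes and forwards. Each symbol is described in only one direction, so the rates of the two short links add up in the precision of the description.

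For $0<v<P$, let

$$
L_1=C\Big(\frac{H^2v}{1+s_r}\Big),\qquad L_r=C\Big(\frac{G^2v}{1+s}\Big),\qquad F(v)=C\Big(\frac{S_1(1-v/P)}{1+(g_{21}^2+g_{2r}^2)v}\Big),
$$

and let $\mu=\max\{s_r/(1+s),\,s/(1+s_r)\}$.

**Theorem 1.** *Suppose that $L_1\ge R_1^*$ and $L_r>R_2^*$. The pair*

$$
R_1=F(v),\qquad R_2=R_2^*-C(\mu e^{-2\ell})\tag{2}
$$

*is achievable with $\ell=L_1+L_r-R_1^*-R_2^*$. With $\ell=L_r$, it is achievable with both users restricted.*

*Proof.* We use two standard facts.

(i) *Compress-forward* [1], [12, Ch. 16]. Suppose that a decoder and a helper hear a sender through independent Gaussian noises, at SNRs $x$ and $y$. The helper sends the decoder an index of rate below $\ell$. Put $q=(1+x+y)/\big((1+x)(e^{2\ell}-1)\big)$. Then every rate below

$$
C\Big(x+\frac{y}{1+q}\Big)=C(x+y)-C\Big(\frac{y}{1+x}e^{-2\ell}\Big)
$$

is achievable, with every codeword meeting the power constraint.

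(ii) *Nearest neighbor decoding* [13]. Draw $e^{nR}$ codewords independently and uniformly on the sphere of radius $\sqrt{np}$. Suppose that the transmitted index and the additive noise are jointly independent of the codebook, and that the squared norm of the noise is at most $nN+o(n)$ with probability tending to one. Then the error probability vanishes if $R<C(p/N)$. Indeed, the transmitted codeword is asymptotically orthogonal to the noise, so its angle $\phi$ with the output has $\sin^2\phi\le N/(N+p)+o(1)$. Any other given codeword lies within this angle with probability at most $e^{-nC(p/N)+o(n)}$.

Fix rates strictly below (2). Set $\lambda=(L_r-R_2^*)/\ell$ for the first claim and $\lambda=1$ for the second. Each user sends $b-2$ messages over $b$ blocks of length $n$, and unused indices are set to 1.

*1) Codebook generation.* Split user 2's message in block $j$ into $m'_{2,j}$ and $m''_{2,j}$, of rates $\lambda R_2$ and $(1-\lambda)R_2$. By (i), there are two CF codes of rate $R_2$:

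- a code of length $\lambda n$, in which the relay is the helper and produces an index $l_j$;
- a code of length $(1-\lambda)n$, in which user 1 is the helper and produces an index $k_j$.

For each block, independently draw three spherical codebooks:

- $u_j^n(m_{1,j-1})$, of power $P-v$;
- $v_{1,j}^n(m_{1,j},k_{j-1})$, of power $v$;
- $v_{r,j}^n(l_{j-1},m''_{2,j-2})$, of power $v$.

*2) Encoding.* In block $j$, user 1 sends $u_j^n+v_{1,j}^n$, and the relay sends $u_j^n+v_{r,j}^n$. User 2 sends its two CF codewords one after the other.

*3) Relay decoding.* The relay knows $m_{1,j-1}$ and subtracts $Hu_j^n$. It decodes $(m_{1,j},k_{j-1})$, treating user 2's signal as noise. By (ii), this succeeds because

$$
R_1+(1-\lambda)\ell<L_1 .
$$

It then subtracts $Hv_{1,j}^n$ and obtains $g_{r2}X_2^n+Z_r^n$. It computes $l_j$ from the first $\lambda n$ symbols. It also decodes $m''_{2,j-1}$ from $k_{j-1}$ and the last $(1-\lambda)n$ symbols of the previous block.

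*4) User decoding.* User 1 subtracts $Gu_j^n$ and decodes $(l_{j-1},m''_{2,j-2})$. This succeeds because the rate of this pair is strictly below

$$
\lambda\ell+(1-\lambda)R_2\le L_r .
$$

It then subtracts $Gv_{r,j}^n$ and obtains $g_{12}X_2^n+Z_1^n$. It computes $k_j$, and decodes $m'_{2,j-1}$ from $l_{j-1}$ and the previous block.

User 2 decodes $m_{1,j-1}$ from $(g_{21}+g_{2r})u_j^n$, treating $v_{1,j}^n$ and $v_{r,j}^n$ as noise. This succeeds because $R_1<F(v)$.

*5) Error analysis.* Compare the scheme with an ideal system in which every decoded index is replaced by its true value. The two agree until the first error. In the ideal system, the indices sent in block $j$ are independent of the spherical codebooks of that block, so (i) and (ii) apply to each step. A union bound over the $b$ blocks makes the total error probability vanish.

To enforce the power constraints, scale the spherical codewords by $1-\epsilon$ and let a node stay silent if its signal would exceed power $P$. This event has vanishing probability. Now let $n\to\infty$, $\epsilon\to0$ and $b\to\infty$. When $\lambda=1$, there is no index $k_j$, so both users are restricted. ∎

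*Remark 1.* The restricted pair lies in the DF-LNNC region of [8, Theorem 2]. Give user 1 only a Markov common message and user 2 only a private message. Leave the common compression layer empty, and use the quantization noise $q$ of (i) in the refinement layer. In the notation of [8], we then have $I_5=L_1$, $I_{12}\ge F(v)$ and

$$
I_{19}=I_{17}-I_2=R_2^*-C\Big(\frac{s_r}{1+s}e^{-2L_r}\Big).
$$

*Remark 2.* Compression at the destination followed by DF at the relay is the two-round scheme of Ng, Marić, Goldsmith, Shamai and Yates [14], for a one-way channel with separate conference links. Here the links are created inside the channel, and their power is taken from the opposite direction.

## IV. Outer Bound

In this section, we bound what user 1 and the relay can gain from any interaction. We reveal noisy copies of their transmissions, which makes their remaining uncertainties conditionally independent. We then correlate these uncertainties in a way that user 1's decoder cannot detect. The correlation strengthens the noise after maximal ratio combining, and the code must have enough rate margin to tolerate it.

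### A. A coupling inequality

**Lemma 1.** *Let $A$ and $B$ be random vectors in $\mathbb R^n$ with densities, finite second moments and finite differential entropies. For every $\theta\in[0,1)$, they have a coupling such that*

$$
I(A;B)\le-\frac n2\log(1-\theta^2),\tag{3}
$$

$$
\mathbb E\langle A,B\rangle-\langle \mathbb EA,\mathbb EB\rangle\ge\frac{n\theta}{2\pi e}\exp\Big(\frac{h(A)+h(B)}{n}\Big).\tag{4}
$$

*Proof.* Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density. Let $\Phi_t$ and $\varphi_t$ be their bivariate versions with correlation $t$.

First let $(W,\tilde W)\sim\varphi_\theta$, and let $f,\tilde f$ be nondecreasing functions that are square integrable under $\varphi$. Hoeffding's covariance formula and the identity $\partial_t\Phi_t=\varphi_t$ give

$$
\begin{aligned}
\operatorname{Cov}\big(f(W),\tilde f(\tilde W)\big)
&=\iint(\Phi_\theta-\Phi_0)(x,y)\,df(x)\,d\tilde f(y)\\
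&\ge\int_0^\theta\!\!\iint\varphi_t(x,y)f'(x)\tilde f'(y)\,dx\,dy\,dt\\
&\ge\theta\exp\big(\mathbb E\log f'(W)+\mathbb E\log \tilde f'(\tilde W)\big).
\end{aligned}\tag{5}
$$

The first inequality drops the singular parts of $df$ and $d\tilde f$. The second is Jensen's inequality.

If $f=J^{-1}\circ\Phi$, where the distribution function $J$ has density $p$, then $p(f(x))f'(x)=\varphi(x)$ almost everywhere. Hence

$$
\mathbb E\log f'(W)=h(p)-\tfrac12\log(2\pi e).\tag{6}
$$

Now let $(W_i,\tilde W_i)$, $i=1,\dots,n$, be i.i.d. with density $\varphi_\theta$. Generate $A_1,\dots,A_n$ in this order by $A_i=J_i^{-1}(\Phi(W_i))$, where $J_i$ is the conditional distribution function of $A_i$ given $A^{i-1}$. Generate $B_n,\dots,B_1$ from the $\tilde W_i$ in the same way but in the *opposite* order, conditioning $B_i$ on $B_{i+1}^n$. Both marginals are correct, and data processing gives (3).

Fix $i$ and condition on $(W^{i-1},\tilde W_{i+1}^n)$. This fixes the two scalar maps and leaves the law of $(W_i,\tilde W_i)$ unchanged. The conditional means of $A_i$ and $B_i$ depend only on $W^{i-1}$ and $\tilde W_{i+1}^n$, respectively, so they are independent. Therefore $\operatorname{Cov}(A_i,B_i)$ equals the expected conditional covariance. By (5), (6) and Jensen's inequality,

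$$
\operatorname{Cov}(A_i,B_i)\ge\frac{\theta}{2\pi e}\exp\big(h(A_i|A^{i-1})+h(B_i|B_{i+1}^n)\big).
$$

Sum over $i$, and apply Jensen's inequality and the chain rule to obtain (4). ∎

*Remark 3.* For standard Gaussian $B$, Lemma 1 is Theorem 2.2 of [4]. As $\theta\to1$, it gives Fathi's symmetrized Talagrand inequality [15]. Related Laplace transform inequalities appear in [16]. The idea of running one construction backward comes from the stochastic proof of Fathi's inequality by Courtade, Fathi and Mikulincer [17].

### B. Outer bound for the Gaussian two-way relay channel

Let

$$
\Gamma_1=H^2+g_{21}^2,\qquad \Gamma_r=G^2+g_{2r}^2,\qquad \kappa=\frac{s\,s_r}{4(1+S_2)^2}.
$$

**Theorem 2.** *If $(R_1,R_2)\in\mathcal C$, then*

$$
R_1\le C(S_1-g_{21}g_{2r}w),\tag{7}
$$

$$
R_1\le C(\Gamma_1w),\qquad R_2\le C\big((\sqrt s+G\sqrt w)^2\big),\tag{8}
$$

$$
R_2\le R_2^*-C\Big(\frac{\kappa}{(1+2\Gamma_1v_1)(1+2\Gamma_rv_r)}\Big)\tag{9}
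$$

*for some $v_1,v_r\ge0$ and $w$ with $v_1+v_r\le w\le4P$. If $(R_1,R_2)\in\mathcal C^{\rm res}$, we may take $v_1=0$.*

*Proof.* Fix a code of length $n$ with error probability $\epsilon_n$, and let $\mathbb P$ be the law it induces. Put

$$
w=\frac1n\sum_{i}\mathbb E(X_{1,i}-X_{r,i})^2\le 4P .
$$

*1) Cut-set inequalities.* The usual Fano argument [12, Ch. 18] gives

$$
\begin{aligned}
nR_1-o(n)&\le\textstyle\sum_iI(X_{1,i},X_{r,i};Y_{2,i}|X_{2,i}),\\
nR_1-o(n)&\le\textstyle\sum_iI(X_{1,i};Y_{r,i},Y_{2,i}|X_{2,i},X_{r,i}),\\
nR_2-o(n)&\le\textstyle\sum_iI(X_{2,i},X_{r,i};Y_{1,i}|X_{1,i}).
\end{aligned}
$$

In the first line, use

$$
(g_{21}X_1+g_{2r}X_r)^2=(g_{21}+g_{2r})(g_{21}X_1^2+g_{2r}X_r^2)-g_{21}g_{2r}(X_1-X_r)^2 .
$$

In the second, use $\mathbb E\operatorname{Var}(X_1|X_r)\le\mathbb E(X_1-X_r)^2$. In the third, subtract $GX_1$ from $Y_1$ and use Minkowski's inequality. The Gaussian maximum entropy bound and the concavity of $C$ then give (7) and (8), up to $o(1)$.

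*2) Noise splitting.* Write each noise as $Z_k=Z_k'+Z_k''$, with independent $\mathcal N(0,\frac12)$ parts. Define

$$
\begin{aligned}
T_i'&=(HX_{1,i}+Z'_{r,i},\ g_{21}X_{1,i}+Z'_{2,i}),\\
T_i''&=(GX_{r,i}+Z''_{1,i},\ g_{2r}X_{r,i}+Z''_{2,i}).
\end{aligned}
$$

Let $\mathcal T_i=(M_1,M_2,T'^{\,i},T''^{\,i})$ and $\mathcal T=\mathcal T_n$.

The output $Y_{2,i}$ is the sum of the second components of $T_i'$ and $T_i''$. Thus $X_{2,i}$ is a function of $\mathcal T_{i-1}$. By (1), $Y_{1,i}$ is a function of $(\mathcal T_i,Z'_{1,i})$, and $Y_{r,i}$ is a function of $(\mathcal T_i,Z''_{r,i})$. Consequently $X_{1,i}$ is a function of $(\mathcal T_{i-1},Z_1'^{\,i-1})$, and $X_{r,i}$ is a function of $(\mathcal T_{i-1},Z_r''^{\,i-1})$.

Let $\psi$ denote the density of a vector of independent $\mathcal N(0,\frac12)$ variables. Given the messages, the joint density of $(T'^{\,i},T''^{\,i},Z_1'^{\,i},Z_r''^{\,i})$ is

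$$
\prod_{j\le i}\psi(z'_{1,j})\,\psi\big(t_j'-(H,g_{21})x_{1,j}\big)\ \cdot\ \prod_{j\le i}\psi(z''_{r,j})\,\psi\big(t_j''-(G,g_{2r})x_{r,j}\big).
$$

The first product does not involve $z_r''$, and the second does not involve $z_1'$. Therefore

$$
Z_1'^{\,i}\ \text{ and }\ Z_r''^{\,i}\ \text{ are independent given }\ \mathcal T_i .\tag{10}
$$

In particular, $X_{1,i}$ and $X_{r,i}$ are independent given $\mathcal T_{i-1}$. For $k\in\{1,r\}$, put

$$
v_{k,i}=\mathbb E\operatorname{Var}(X_{k,i}|\mathcal T_{i-1}),\qquad v_k=\frac1n\sum_iv_{k,i}.
$$

Conditional independence gives $v_1+v_r\le w$. If user 1 is restricted, then $v_1=0$.

*3) Uncertainty left in the combined noise.* Let $\alpha=\sqrt{s/S_2}$ and $\beta=\sqrt{s_r/S_2}$. Define vectors $A,B\in\mathbb R^n$ by

$$
A_i=\alpha Z'_{1,i}+\beta Z'_{r,i},\qquad B_i=\alpha Z''_{1,i}+\beta Z''_{r,i}.
$$

Since $Z'_{r,i}$ can be recovered from $T_i'$ and $X_{1,i}$, the vector $A$ is a function of $(\mathcal T,Z_1'^{\,n})$. So is user 1's estimate $\hat M_2$. Likewise, $B$ is a function of $(\mathcal T,Z_r''^{\,n})$. By (10), $A$ and $B$ are independent given $\mathcal T$.

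The Gaussian maximum entropy bound gives

$$
h(T_i',T_i''|\mathcal T_{i-1})\le2\log(\pi e)+C(2\Gamma_1v_{1,i})+C(2\Gamma_rv_{r,i}).
$$

Conditioning additionally on all noises before time $i$ gives

$$
\begin{aligned}
h(T_i',T_i''|\mathcal T_{i-1},A,B)&\ge h(Z'_{r,i},Z'_{2,i},Z''_{1,i},Z''_{2,i}|A_i,B_i)\\
&=2\log(\pi e)+\log(\alpha\beta).
\end{aligned}
$$

The messages are independent of $(A,B)$. The chain rule and concavity therefore yield $I(A,B;\mathcal T)\le nr$, where

$$
r=C(2\Gamma_1v_1)+C(2\Gamma_rv_r)-\log(\alpha\beta).
$$

Since $h(A,B)=n\log(\pi e)$, we obtain

$$
h(A|\mathcal T)+h(B|\mathcal T)\ge n\log(\pi e)-nr .\tag{11}
$$

*4) Reference law.* Define

$$
N_i=A_i+B_i,\qquad N_i^\perp=\beta Z_{1,i}-\alpha Z_{r,i},\qquad \bar Y_i=gX_{2,i}+N_i,
$$

where $g=\sqrt{S_2/P}$. Then

$$
Y_{1,i}=GX_{r,i}+\alpha\bar Y_i+\beta N_i^\perp,\qquad Y_{r,i}=HX_{1,i}+\beta\bar Y_i-\alpha N_i^\perp .
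$$

By induction on $i$, the triple $(M_1,\bar Y^n,N^{\perp n})$ determines $(Y_1^n,Y_r^n)$, and hence $\hat M_2$.

Express the six noise parts at time $i$ in independent Gaussian coordinates, two of which are $N_i$ and $N_i^\perp$. Define a law $\mathbb Q$ by changing only the conditional law of each $N_i$. Under $\mathbb Q$, let $\bar Y_i$ be $\mathcal N(0,1+S_2)$ and independent of the messages, the past and the other five coordinates. Then $\hat M_2$ is independent of $M_2$, so

$$
\mathbb Q(\hat M_2=M_2)\le e^{-nR_2}.\tag{12}
$$

The log-likelihood ratio is

$$
\imath=\log\frac{d\mathbb P}{d\mathbb Q}=nR_2^*+\frac{\|gX_2^n+A+B\|^2}{2(1+S_2)}-\frac{\|A+B\|^2}{2}.\tag{13}
$$

Under $\mathbb P$, the noise $N_i$ is independent of $X_{2,i}$. The power constraint thus gives $\mathbb E_{\mathbb P}\,\imath\le nR_2^*$.

*5) Correlating the noises.* Fix $\theta\in[0,1)$. By (11), for almost every value $\tau$ of $\mathcal T$, the conditional laws of $A$ and $B$ satisfy the hypotheses of Lemma 1. The coupling constructed there is measurable in $\tau$. By (3), it has a density $\rho_\tau$ with respect to the product of its marginals. Define $\tilde{\mathbb P}$ by

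$$
d\tilde{\mathbb P}=\rho_{\mathcal T}(A,B)\,d\mathbb P .
$$

The density $\rho_\tau$ integrates to one in either argument. By (10), the laws of $(\mathcal T,Z_1'^{\,n})$ and of $(\mathcal T,Z_r''^{\,n})$ are therefore the same under $\tilde{\mathbb P}$ as under $\mathbb P$. Together with (3), this gives

$$
\tilde{\mathbb P}(\hat M_2=M_2)\ge1-\epsilon_n,\qquad D(\tilde{\mathbb P}\|\mathbb P)\le-\frac n2\log(1-\theta^2).\tag{14}
$$

Recall that $X_2^n$ is a function of $\mathcal T$. When (13) is expanded, every term is a function of $(\mathcal T,A)$ or of $(\mathcal T,B)$, except $-\frac{S_2}{1+S_2}\langle A,B\rangle$. Only this term changes its expectation. By (4), Jensen's inequality and (11),

$$
\mathbb E_{\tilde{\mathbb P}}\langle A,B\rangle-\mathbb E_{\mathbb P}\langle A,B\rangle\ge\frac{n\theta}{2}e^{-r}.
$$

Hence $\mathbb E_{\tilde{\mathbb P}}\,\imath\le n(R_2^*-\theta t)$, where

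$$
t=\frac{S_2e^{-r}}{2(1+S_2)},\qquad t^2=\frac{\kappa}{(1+2\Gamma_1v_1)(1+2\Gamma_rv_r)} .
$$

Apply data processing to the event $\{\hat M_2=M_2\}$. By (12) and (14),

$$
\begin{aligned}
(1-\epsilon_n)nR_2-\log2&\le D(\tilde{\mathbb P}\|\mathbb Q)=D(\tilde{\mathbb P}\|\mathbb P)+\mathbb E_{\tilde{\mathbb P}}\,\imath\\
&\le n\Big(R_2^*-\theta t-\tfrac12\log(1-\theta^2)\Big).
\end{aligned}
$$

Choose $\theta=t/\sqrt{1+t^2}$. Then $-\frac12\log(1-\theta^2)=C(t^2)$. Also $\theta t\ge2C(t^2)$, because $x/\sqrt{1+x}\ge\log(1+x)$ for $x\ge0$. This proves (9) up to $o(1)$.

Finally, let $n\to\infty$ along a subsequence on which $(w,v_1,v_r)$ converges. ∎

*Remark 4.* Property (10) is a noisy form of the conditional independence behind dependence balance bounds [18], [6]. The new step is to combine it with Lemma 1, which makes the inequality (9) depend on the same quantity $w$ that limits beamforming in (7). The proof allows any number of exchanges, analog transmissions, and feedback through user 2.

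## V. Gap to Full Cooperation

Let $(P,g_{12},g_{21},g_{2r},g_{r2})$ range over a fixed compact subset of $(0,\infty)^5$. We write $x\lesssim y$ if $x\le cy$ for a constant $c$ that depends only on this set, and $x\asymp y$ if also $y\lesssim x$. The constants do not depend on $G$, $H$ or $\delta$.

**Theorem 3.** *There is a constant $K\ge1$ such that, whenever $K(G^{-2}+H^{-2})\le\delta\le R_1^*$,*

$$
\Delta(\delta)\asymp\frac1{G^2H^2\delta^2},\qquad\Delta^{\rm res}(\delta)\asymp\frac1{G^2\delta}.\tag{15}
$$

*Moreover, for all $G,H\ge1$,*

$$
\Delta_\Sigma\asymp(GH)^{-2/3}+G^{-2}+H^{-2},\qquad \Delta_\Sigma^{\rm res}\asymp G^{-1}+H^{-2}.\tag{16}
$$

*Proof.*

*1) Upper bounds in (15).* The function $C$ is $\frac12$-Lipschitz, so $R_1^*-F(v)\le c_0v$, where

$$
c_0=\tfrac12S_1\big(P^{-1}+g_{21}^2+g_{2r}^2\big).
$$

Take $v=\delta/c_0$. Then $v<P$, since $\delta\le S_1/2$. Both $G^2v$ and $H^2v$ are at least $K/c_0$, so Theorem 1 applies if $K$ is large. We have $e^{2L_1}\gtrsim H^2\delta$ and $e^{2L_r}\gtrsim G^2\delta$. The two bounds follow from (2) and $C(x)\le x/2$.

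*2) Lower bounds in (15).* By (7) and concavity,

$$
R_1^*-R_1\ge\frac{g_{21}g_{2r}}{2(1+S_1)}\,w .\tag{17}
$$

Thus $v_1,v_r\le w\lesssim\delta$. Since $\delta\lesssim1$ and $H^2\delta\ge1$, we have $1+2\Gamma_1v_1\lesssim H^2\delta$. Similarly, $1+2\Gamma_rv_r\lesssim G^2\delta$. Now apply (9) and $C(x)\ge x/4$ for $0\le x\le1$. In the restricted case, use $v_1=0$.

*3) Upper bounds in (16).* Let $\delta$ be $K$ times the claimed order. If $\delta>R_1^*$, then the gap is at most $R_1^*+R_2^*\lesssim\delta$. Otherwise (15) applies and gives $\delta+\Delta(\delta)\lesssim\delta$, or $\delta+\Delta^{\rm res}(\delta)\lesssim\delta$ in the restricted case.

*4) Lower bounds in (16).* Take a rate pair with sum-rate gap $\eta$. By Theorem 2, both $R_k^*-R_k$ lie in $[0,\eta]$. We may assume that

$$
\eta\le\tfrac12\min\{R_1^*,\ R_2^*-C(s)\},
$$

since otherwise $\eta\gtrsim1$. The two inequalities in (8) then give $H^2w\gtrsim1$ and $G^2w\gtrsim1$. By (17), $w\lesssim\eta$, so $\eta\gtrsim G^{-2}+H^{-2}$.

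Inequality (9) now gives $\eta\gtrsim(G^2H^2\eta^2)^{-1}$, that is, $\eta\gtrsim(GH)^{-2/3}$. In the restricted case it gives $\eta\gtrsim(G^2\eta)^{-1}$, that is, $\eta\gtrsim G^{-1}$. ∎

**Corollary 1.** *Consider the line network of [8], with*

$$
G=H=d^{-\gamma/2},\qquad g_{r2}=g_{2r}=(1-d)^{-\gamma/2},\qquad g_{12}=g_{21}=1 .
$$

*Fix $P>0$ and $\gamma>0$, and evaluate $R_1^*,R_2^*$ at the actual distance $d$. For $0<d\le\frac12$,*

$$
\Delta_\Sigma\asymp d^{2\gamma/3},\qquad\Delta^{\rm res}_\Sigma\asymp d^{\gamma/2}.
$$

*The DF-LNNC scheme of [8] attains the second order, and no code with a restricted user 1 attains a better one.*

*Proof.* The remaining gains stay in a compact set, so (16) applies. Remark 1 gives the claim about [8]. ∎

*Remark 5.* The cut-set bound has a smaller gap. Take independent Gaussians $U,V_1,V_r,X_2$ of variances $P-v,v,v,P$, and put $X_1=U+V_1$ and $X_r=U+V_r$. If $v=\max\{S_1/H^2,S_2/G^2\}\le P$, all four cuts admit the pair

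$$
\big(C(S_1-2g_{21}g_{2r}v),\ R_2^*\big).
$$

On the line network, its gap is $O(d^\gamma)$. The agreement with the cut-set sum rate observed in [7] is therefore a limiting statement, and fails at every sufficiently small positive distance.

*Remark 6.* The larger gap comes from serving both directions at once. At the two ends of the range of $\delta$ in (15), either rate can be brought within $O(d^\gamma)$ of its full-cooperation value, even with restricted users. For the sum rate, the optimal scheme balances a beamforming loss of order $\delta$ against a reception loss of order $d^{2\gamma}/\delta^2$.

## VI. Numerical Results

We evaluate the leading constants of our bounds for the parameters $P=10$ and $\gamma=3$ used in [8]. As $d\to0$, we have $S_1\to40$, $S_2\to20$, $\kappa\to25/441$ and $\mu\to10/11$.

Theorems 1 and 2 then give the following expressions for the sum-rate gap in nats, to leading order. The last column is the minimum over $v$ or $w$, rounded so that each bound remains valid.

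| User 1 | Bound on the gap | Expression | Leading term |
|---|---|---|---|
| Adaptive | Upper | $\frac{42}{41}v+47355\,d^6/v^2$ | $70\,d^2$ |
| Adaptive | Lower | $\frac{1}{82}w+\frac{25}{882}\,d^6/w^2$ | $0.030\,d^2$ |
| Restricted | Upper | $\frac{42}{41}v+5\,d^3/v$ | $4.6\,d^{3/2}$ |
| Restricted | Lower | $\frac{1}{82}w+\frac{25}{1764}\,d^3/w$ | $0.026\,d^{3/2}$ |

The cut-set gap is $O(d^3)$. The exponents of the upper and lower bounds agree, but their constants are far apart. The two achievable leading terms cross near $d=0.004$, so these bounds do not establish a gain from adaptation at moderate distances.

## VII. Conclusion

We have determined, up to constant factors, how the Gaussian TWRC approaches full cooperation as the relay moves toward a user. On the line network with fixed power, the sum-rate gap has order $d^{2\gamma/3}$. It has order $d^{\gamma/2}$ when the near user is restricted, and combined DF-LNNC is order-optimal in that class. Attaining the better order requires the near user to adapt, and it suffices for that user to compress for the relay. The exact leading constants remain open.
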